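# Full-sequence convergence and tight complexity of the additional sampling trust region method for multi-objective problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ASMOP, the additional sampling trust region method of Krklec Jerinkić, Rutešić and Trombini for multi-objective finite sum problems. It is known to drive the marginal function to zero along a subsequence, almost surely, under a moment assumption on the iterates. We prove that the whole sequence of marginal function values tends to zero, without that assumption and without second derivatives. We also show that the full sample is reached almost surely. We then determine the worst-case complexity. Suppose each objective has $N$ terms, the additional sample has size $D$, and the sample sizes increase at most $R$ times. Up to an additive logarithm, an $\epsilon$-critical point is found in $O\big((\Delta+R^2+NR^2/D^2)\epsilon^{-2}\big)$ expected iterations, where $\Delta$ is the initial gap. The constant does not depend on the number of objectives or on the dimension. An example attains this bound for $D\le\sqrt N$.

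**Key words:** additional sampling, trust region, multi-objective optimization, almost sure convergence, worst-case complexity.

## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^n}\ (f^1(x),\dots,f^q(x))^T,\qquad f^i(x)=\frac1N\sum_{j=1}^N f^i_j(x),\tag{1}$$
where $N\ge2$ and the terms $f^i_j$ are differentiable but possibly nonconvex. In machine learning, each $f^i$ is the training loss of one task or one group of data. The aim is to find Pareto critical points, which are the zeros of the marginal function $\omega$ defined in Section 2.

With exact function values, a trust region method for this purpose was given in [2], and an $O(\epsilon^{-2})$ iteration bound for reaching $\omega\le\epsilon$ in [3]. Stochastic methods often impose an accuracy condition on the estimates, such as probabilistic full linearity [4] or a variance bound relative to the true descent direction [5]. Others periodically compute full gradients [6].

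Additional sampling [7, 8] requires neither. A step computed from one sample is checked on a small independent sample, and the first sample is enlarged when the check fails. Krklec Jerinkić, Rutešić and Trombini [1] built the method ASMOP for (1) on this principle. Their main result [1, Corollary 4.2] is
$$\liminf_{k\to\infty}\omega(x_k)=0\quad\text{a.s.}$$
It assumes that all $f_j^i$ are twice continuously differentiable and bounded below, and that their Hessians and the model Hessians are bounded. It also assumes that the $|f_j^i|$ have bounded conditional expectations at certain random iterates [1, Assumption 3]. The proof treats a mini-batch scenario and a full sample scenario separately, and gives no rate.

The closest complexity result we know is [9, Theorem 3.5], for a single-objective line search method whose full-sequence convergence is also proved there. With uniform weights and the refinement in [9, Remark 1], the bound has the form $RN^D+O(C_b\epsilon^{-2})$. Here $C_b$ is an assumed bound on the expected objective value when the full sample is reached. It is also assumed that at every iteration some term violates the check. Thus the analysis does not estimate how much harm is done by bad steps that pass the check by chance.

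We estimate that harm sharply and obtain three results for the unmodified ASMOP method.

1. The mini-batch scenario has probability zero, and $\lim_k\omega(x_k)=0$ a.s. (Theorems 1 and 2). Besides bounded model Hessians, we need only differentiable terms, uniformly continuous $\nabla f^i$, and a lower bound on $\max_if^i$.
2. If the terms are bounded below and have Lipschitz gradients, the first index $T_\epsilon$ with $\omega(x_k)\le\epsilon$ satisfies
$$\mathbb E\,T_\epsilon\le C\left[\frac{\Delta+R^2(1+N/D^2)}{\epsilon^2}+\log\Big(2+\frac N\theta\Big)\right],\tag{2}$$
where $\theta$ is a threshold parameter of the method (Theorem 3 and Corollary 1). A high probability version also holds. We assume no heterogeneity condition and no bound on iterates, gradients or variances.
3. For $D\le\sqrt N$, every $q$ and all small $\theta$, the leading term of (2) is attained, even with uniform sampling and exactly solved subproblems (Theorem 4).

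So any size of the additional sample gives convergence, but size of order $\sqrt N$ is needed to make the leading term independent of $N$, uniformly in $\theta$. These are results about ASMOP. They do not improve the gradient counts of variance-reduced methods such as [6].

Section 2 fixes notation and Section 3 recalls the algorithm. Section 4 proves the convergence and complexity results, Section 5 gives the lower bound, and Section 6 concludes.

## 2 Preliminaries

The marginal function [10] and the scalar representation of (1) are
$$\omega(x)=-\min_{\|d\|\le1}\max_i\langle\nabla f^i(x),d\rangle,\qquad \phi(x)=\max_if^i(x).$$
A point is Pareto critical if $\omega(x)=0$. The definition gives
$$0\le\omega(x)\le\min_i\|\nabla f^i(x)\|,\qquad|\omega(x)-\omega(y)|\le\max_i\|\nabla f^i(x)-\nabla f^i(y)\|.\tag{3}$$

A sample $\mathcal S=(\mathcal S^1,\dots,\mathcal S^q)$ consists of $q$ nonempty lists of indices from $\{1,\dots,N\}$. We write $f^i_{\mathcal S}$ for the average of $f^i_j$ over $j\in\mathcal S^i$, counted with multiplicity. Replacing $f^i$ by $f^i_{\mathcal S}$ defines $\omega_{\mathcal S}$ and $\phi_{\mathcal S}$, and (3) remains valid for them. We also use the following standard fact.

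**Lemma 1.** *If $F\ge0$ has an $L$-Lipschitz gradient, then $\|\nabla F\|^2\le2LF$, and $\sqrt F$ is $\sqrt{L/2}$-Lipschitz.*

*Proof.* We have $0\le F(x-\nabla F(x)/L)\le F(x)-\|\nabla F(x)\|^2/(2L)$. Hence $\|\nabla\sqrt{F+z}\|\le\sqrt{L/2}$ for $z>0$. Let $z\downarrow0$. ∎

## 3 Algorithm

At iteration $k$, ASMOP holds a point $x_k$, a radius $\delta_k$ and a working sample $\mathcal N_k$. The lists $\mathcal N_k^i$ are subsets of $\{1,\dots,N\}$ of sizes $N_k^i$. Put
$$M^k=\{i:N_k^i<N\},\qquad h_k^i=\frac{N-N_k^i}{N}.$$
The method is in the mini-batch (MB) phase if $M^k\ne\emptyset$, and in the full sample (FS) phase otherwise. Its model is
$$m_k(d)=\max_i\Big\{f^i_{\mathcal N_k}(x_k)+\langle\nabla f^i_{\mathcal N_k}(x_k),d\rangle+\tfrac12\langle d,H_k^id\rangle\Big\}.$$
With $\beta_k=1+\max_i\|H_k^i\|$, the step must satisfy
$$\|d_k\|\le\delta_k,\qquad m_k(0)-m_k(d_k)\ge\tfrac12\,\omega_{\mathcal N_k}(x_k)\min\Big\{\delta_k,\frac{\omega_{\mathcal N_k}(x_k)}{\beta_k}\Big\}.\tag{4}$$
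A step of length $\min\{\delta_k,\omega_{\mathcal N_k}(x_k)/\beta_k\}$ along the direction defining $\omega_{\mathcal N_k}(x_k)$ satisfies (4). Hence so does any global minimizer of $m_k$ in the trust region.

The trial point $y_k=x_k+d_k$ faces two tests:
$$\phi_{\mathcal N_k}(y_k)\le\phi_{\mathcal N_k}(x_k)+\delta_kt_k-\eta\,(m_k(0)-m_k(d_k)),\tag{5}$$
$$\phi_{\mathcal D_k}(y_k)\le\phi_{\mathcal D_k}(x_k)+\delta_k\bar t_k-\nu\max_i\|\nabla f^i_{\mathcal D_k}(x_k)\|.\tag{6}$$
The additional sample $\mathcal D_k$ is drawn only in the MB phase. For $i\in M^k$, the list $\mathcal D_k^i$ has $D_k^i<N$ entries. All these entries are uniform on $\{1,\dots,N\}$, independent of each other and of the past. For $i\notin M^k$, the list $\mathcal D_k^i$ is the full index set. We call an iteration *successful* if (5) holds.

**Algorithm 1** (ASMOP [1]).

- **Step 0.** *Initialization.* Fix $x_0$, $\mathcal N_0$, $0<\delta_0\le\delta_{\max}$, $\gamma_1\in(0,1)$, $\gamma_2=1/\gamma_1$, $\nu,\theta>0$ and $\eta\in(0,3/4)$. Fix positive sequences with $\sum t_k\le t<\infty$ and $\sum\bar t_k\le\bar t<\infty$. Set $k=0$.
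- **Step 1.** *Candidate point.* Compute $d_k$ satisfying (4).
- **Step 2.** *Sample update.* In the MB phase, draw $\mathcal D_k$ and do the following for each $i\in M^k$. If $\omega_{\mathcal N_k}(x_k)<\theta h_k^i$ or (6) fails, choose $\mathcal N^i_{k+1}$ of strictly larger size. Otherwise, choose a new list of the same size if (5) holds, and keep the old list if (5) fails.
- **Step 3.** *Iterate update.* The iteration is *accepted* if (5) holds and, in the MB phase, (6) holds too. In that case $x_{k+1}=y_k$. Otherwise $x_{k+1}=x_k$.
- **Step 4.** *Radius update.* Set $\delta_{k+1}=\min\{\delta_{\max},\gamma_2\delta_k\}$ if (5) holds, and $\delta_{k+1}=\gamma_1\delta_k$ otherwise.
- **Step 5.** *Counter update.* Increase $k$ by one and return to Step 1.

Inequalities (5) and (6) are the ratio tests of [1] with denominators cleared, so they make sense when a denominator vanishes. Our $\theta$ is called $\varepsilon$ in [1], and we also allow $\delta_0=\delta_{\max}$. Working samples, matrices and steps may be chosen by any measurable rule that does not anticipate the additional samples.

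Let $\mathcal A$ be the set of accepted iterations, and let
$$\tau=\inf\{k:M^k=\emptyset\}.$$
The mini-batch scenario of [1] is the event $\{\tau=\infty\}$.

Let $R\ge1$ be a deterministic bound on the number of iterations at which some sample size increases. Whenever one size increases, so does the smallest size, and therefore $R=N-1$ is always valid. The increments of $0.02N$ used in the main experiments of [1] give $R=50$.

## 4 Convergence analysis

### 4.1 Almost sure convergence

**Assumption 1.** Every $f_j^i$ is differentiable, every $\nabla f^i$ is uniformly continuous, and $\phi$ is bounded below.

**Assumption 2.** There is a constant $c_b$ with $\beta_k\le c_b$ for all $k$.

Both follow from Assumptions 1 and 2 of [1]. The model error $e_k=\phi_{\mathcal N_k}(y_k)-m_k(d_k)$ satisfies
$$e_k\le\max_i\Big\{f^i_{\mathcal N_k}(y_k)-f^i_{\mathcal N_k}(x_k)-\langle\nabla f^i_{\mathcal N_k}(x_k),d_k\rangle\Big\}+\tfrac12c_b\delta_k^2.\tag{7}$$
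By (4), iteration $k$ is successful whenever
$$e_k\le\frac{1-\eta}2\,\omega_{\mathcal N_k}(x_k)\min\Big\{\delta_k,\frac{\omega_{\mathcal N_k}(x_k)}{c_b}\Big\}.\tag{8}$$

Let $\mathcal F_k$ contain everything determined before $\mathcal D_k$ is drawn, including $y_k$ and the sizes $D_k^i$. Let $I_k$ be the indicator of the event that $k<\tau$ and (6) fails. Define
$$p_k=\mathbb E(I_k\mid\mathcal F_k),\qquad\Lambda=\sum_{k\ge0}p_k.$$
Randomness enters our bounds only through $\Lambda$.

**Lemma 2.** *For $z\ge0$, $P(\Lambda>2(R+z))\le e^{-z}$. In particular, $\mathbb E\Lambda^2\le20R^2$.*

*Proof.* We have $\mathbb E(2^{-I_k}\mid\mathcal F_k)=1-p_k/2\le e^{-p_k/2}$. Therefore $\prod_{k<K}e^{p_k/2}2^{-I_k}$ is a supermartingale starting at $1$. Each failure of (6) increases a sample size, so $\sum I_k\le R$. Monotone convergence gives $\mathbb Ee^{\Lambda/2}\le2^R$, and Markov's inequality gives the tail bound. Integrating it yields $\mathbb E\Lambda^2\le4(R^2+2R+2)\le20R^2$. ∎

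We first consider the mini-batch scenario. The use of constant lists $(j,\dots,j)$ below, and of the average $\Phi$ over them, follows [8] and [1, Lemma 4]. We show that the resulting decrease is incompatible with the threshold test in Step 2.

**Theorem 1.** *Under Assumptions 1 and 2, $\tau<\infty$ almost surely.*

*Proof.* By Lemma 2, $\Lambda<\infty$ a.s. Consider a path with $\Lambda<\infty$ and $\tau=\infty$. Each possible value of $\mathcal D_k$ has conditional probability at least $N^{-qN}$, while $p_k\to0$. So for all large $k$, (6) holds for every possible value of $\mathcal D_k$. For all large $k$ the sample sizes are also constant. Thus $M^k=M\neq\emptyset$ and, by Step 2,
$$\omega_{\mathcal N_k}(x_k)\ge\theta/N.\tag{9}$$

Define
$$\Phi(x)=\frac1N\sum_{j=1}^N\max\Big\{\max_{i\in M}f_j^i(x),\ \max_{i\notin M}f^i(x)\Big\}\ \ge\ \phi(x),$$
omitting the second inner maximum if it is empty. Apply (6) with $\mathcal D_k^i=(j,\dots,j)$ for all $i\in M$, and average over $j$. For any $i\in M$ and large $k$,
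$$\Phi(y_k)\le\Phi(x_k)+\delta_{\max}\bar t_k-\frac\nu N\sum_j\|\nabla f_j^i(x_k)\|\le\Phi(x_k)+\delta_{\max}\bar t_k-\frac{\nu\theta}{N^2}.$$
The last step uses $\sum_j\|\nabla f^i_j\|\ge\|\nabla f^i_{\mathcal N_k}\|\ge\omega_{\mathcal N_k}$ and (9). Since $\Phi$ is bounded below, only finitely many iterations are accepted.

Hence (5) fails for all large $k$. From some point on, $x_k$ and $\mathcal N_k$ stay fixed, and $\delta_k\to0$. Differentiability at this fixed point and (7) bound $e_k$ above by $o(\delta_k)$. By (9), condition (8) eventually holds, so (5) holds as well. This is a contradiction. ∎

Thus the event on which [1, Theorem 1] conditions has probability zero. In the remaining scenario we adapt a classical trust region argument [11, Section 6.4].

**Theorem 2.** *Under Assumptions 1 and 2, almost surely*
$$\lim_{k\to\infty}\omega(x_k)=0,$$
*and every accumulation point of $\{x_k\}$ is Pareto critical.*

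*Proof.* Fix a path with $\tau<\infty$, and write $\omega_k=\omega(x_k)$. Summing (5) and using (4),
$$\frac\eta2\sum_{k\in\mathcal A,\ k\ge\tau}\omega_k\min\Big\{\delta_k,\frac{\omega_k}{c_b}\Big\}\le\phi(x_\tau)-\inf\phi+\delta_{\max}t<\infty.\tag{10}$$
Fix $\epsilon>0$ and let $\mathcal I=\{k\in\mathcal A:k\ge\tau,\ \omega_k\ge\epsilon\}$. By (10), $\sum_{k\in\mathcal I}\delta_k<\infty$.

Suppose that $\omega_k\ge\epsilon$ for all large $k$. By uniform continuity, (7) and (8), these iterations are successful whenever $\delta_k$ is below a fixed positive number. So $\inf_k\delta_k>0$, and $\mathcal I$ is finite. But then all late iterations are unsuccessful and $\delta_k\to0$, a contradiction.

For each $k\ge\tau$ there is therefore a first $l(k)\ge k$ with $\omega_{l(k)}<\epsilon$. Moreover,
$$\|x_{l(k)}-x_k\|\le\sum_{l\in\mathcal I,\ l\ge k}\delta_l\to0.$$
By (3), $\omega$ is uniformly continuous, so $\limsup\omega_k\le\epsilon$. Since $\epsilon$ is arbitrary, both claims follow. ∎

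### 4.2 Complexity

**Assumption 3.** Every $f_j^i$ has an $L$-Lipschitz gradient and is bounded below by $f_{\rm low}$. Moreover, $D_k^i=D$ for all $k$ and all $i\in M^k$.

The conditions on the functions follow from Assumptions 1 and 2 of [1], and they imply our Assumption 1. Subtracting a common constant does not affect the algorithm, so we take $f_{\rm low}=0$. Put
$$\Delta=\max_{i,j}f_j^i(x_0),\qquad\kappa=1+\frac{\sqrt N}D,\qquad c=\sqrt{2L}\,\delta_{\max}.$$

For $M\subseteq\{1,\dots,q\}$, let $\mathcal D$ have the distribution of the additional sample when $M^k=M$. Our potential function is
$$\Psi_M(x)=\mathbb E\,\phi_{\mathcal D}(x).$$
Conditioning on the lists with $i\in M'$ and applying Jensen's inequality gives
$$\phi=\Psi_\emptyset\le\Psi_{M'}\le\Psi_M\qquad\text{for }M'\subseteq M.\tag{11}$$

In the next two lemmas, $M$ is nonempty and only $\mathcal D$ is random. The first lemma is the main estimate. It bounds the expected increase of $\phi_{\mathcal D}$ linearly in the probability of detecting an increase. The first-passage argument is in the spirit of Hoffmann-Jørgensen [12], and a disjointness argument removes the dependence on $q$.

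**Lemma 3.** *Let Assumption 3 hold, let $\|y-x\|\le\delta_{\max}$, and let $s>0$. Put*
$$Z=\phi_{\mathcal D}(y)-\phi_{\mathcal D}(x)-s,\qquad U=\max\{\Psi_M(x)+s,\ \Psi_M(y)\}^{1/2}.$$
*Then $\mathbb EZ_+\le6\kappa cU\,P(Z>0)$, where $Z_+=\max\{Z,0\}$.*

*Proof.* Let $X_j^i=f_j^i(y)-f_j^i(x)$. Lemma 1 gives
$$|X_j^i|\le\frac c2\Big(\sqrt{f_j^i(x)}+\sqrt{f_j^i(y)}\Big).$$
By (11), $f^i(x)$ and $f^i(y)$ are at most $U^2$. Hence
$$X_j^i\le c\sqrt{f_j^i(y)}\le c\sqrt N\,U,\qquad\frac1N\sum_j|X_j^i|\le cU.\tag{12}$$

For $i\in M$, write $\mathcal D^i=(J_1^i,\dots,J_D^i)$ and
$$S_l^i=\frac1D\sum_{r\le l}X^i_{J_r^i},\qquad 0\le l\le D.$$
Thus $S_D^i=f^i_{\mathcal D}(y)-f^i_{\mathcal D}(x)$. Let $B_i$ be the event that $S_l^i>s+2cU$ for some $l\le D$. On $B_i$, let $\lambda_i$ be the first such $l$.

The entries after $\lambda_i$ are still independent and uniform. So (12) gives
$$\mathbb E\big(|S_D^i-S^i_{\lambda_i}|\,\mathbf 1_{B_i}\big)\le cU\,P(B_i).\tag{13}$$
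Also by (12), $S^i_{\lambda_i}\le s+2cU+c\sqrt NU/D$ on $B_i$. Outside $B_i$ we have $S_D^i\le s+2cU$. Therefore
$$\mathbb E(S_D^i-s-2cU)_+\le\kappa cU\,P(B_i).\tag{14}$$

We claim that
$$\sum_{i\in M}P(B_i)\le4P(Z>0).\tag{15}$$
On $B_i$, (12) and the Cauchy–Schwarz inequality give
$$2cU<S^i_{\lambda_i}\le\frac cD\sum_{r=1}^D\sqrt{f^i_{J_r^i}(y)}\le c\sqrt{f^i_{\mathcal D}(y)},$$
so $f^i_{\mathcal D}(y)>4U^2$. By (13) and Markov's inequality,
$$P(B_i\cap\{S_D^i>s\})\ge P(B_i)/2.$$

Let $O_i$ be the event that
$$f^{i'}_{\mathcal D}(x)+s\le4U^2\quad\text{and}\quad f^{i'}_{\mathcal D}(y)\le4U^2\qquad\text{for all }i'\ne i.$$
This event is independent of $\mathcal D^i$. Markov's inequality for $\phi_{\mathcal D}(x)+s$ and for $\phi_{\mathcal D}(y)$ gives $P(O_i)\ge1/2$. Consequently,
$$E_i=B_i\cap\{S_D^i>s\}\cap O_i$$
has probability at least $P(B_i)/4$.

On $E_i$ we have $f^i_{\mathcal D}(y)>f^{i'}_{\mathcal D}(x)+s$ for every $i'$, including $i'=i$. Hence $Z>0$ on $E_i$. The events $E_i$ are disjoint, because on $E_i$ the index $i$ is the only one with $f^i_{\mathcal D}(y)>4U^2$. This proves (15).

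Finally, $Z\le\max_i\big(f^i_{\mathcal D}(y)-f^i_{\mathcal D}(x)\big)-s$. For $i\notin M$, the difference inside the maximum is at most $cU$ by (12). Thus
$$Z_+\le2cU\,\mathbf 1_{\{Z>0\}}+\sum_{i\in M}(S_D^i-s-2cU)_+.$$
Take expectations and use (14), (15) and $\kappa\ge1$. ∎

The second lemma handles the gradient term in (6). It uses the standard fourth moment method [13].

**Lemma 4.** *Let Assumption 3 hold, let $i\in M$, and put $G^i(x)=\mathbb E\|\nabla f^i_{\mathcal D}(x)\|$. Then:*

*a) $G^i(x)\ge\omega(x)$.*

*b) For every event $F$,*
$$\mathbb E\big(\|\nabla f^i_{\mathcal D}(x)\|\mathbf 1_{F^c}\big)\ge\tfrac12G^i(x)-2\kappa\sqrt{2L\phi(x)}\,P(F).$$

*c) If $\mathcal S^i$ is a set of $b$ indices with $1\le b<N$, then*
$$\|\nabla f^i_{\mathcal S}(x)\|\le7(N-b)\,G^i(x).$$

*Proof.* Write $G=G^i(x)$, $g=\nabla f^i(x)$, $g_j=\nabla f^i_j(x)$ and $\sigma^2=\frac1N\sum_j\|g_j-g\|^2$. Jensen's inequality gives $G\ge\|g\|$, and (3) gives a).

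Let $W=\nabla f^i_{\mathcal D}(x)-g$, so that $\mathbb E\|W\|^2=\sigma^2/D$. Expanding the fourth power and using $\|g_j-g\|^2\le N\sigma^2$,
$$\mathbb E\|W\|^4\le\frac{DN\sigma^4+3D(D-1)\sigma^4}{D^4}\le\frac{4N\sigma^4}{D^3}.$$
Hölder's inequality gives $(\mathbb E\|W\|^2)^3\le(\mathbb E\|W\|)^2\,\mathbb E\|W\|^4$, so $\mathbb E\|W\|\ge\sigma/(2\sqrt N)$. Since $\mathbb E\|W\|\le2G$,
$$\sigma\le4\sqrt N\,G.\tag{16}$$

Let $p=P(F)$. By the Cauchy–Schwarz inequality and (16),
$$\mathbb E(\|W\|\mathbf 1_F)\le\sqrt{\frac{p\sigma^2}{D}}\le\sqrt{G\cdot\frac{4\sqrt N\,p\sigma}{D}}\le\frac G2+\frac{2\sqrt N}{D}\,p\sigma.$$
Lemma 1 gives $\|g\|^2+\sigma^2\le2L\phi(x)$. Hence
$$\mathbb E\big(\|\nabla f^i_{\mathcal D}(x)\|\mathbf 1_F\big)\le p\|g\|+\mathbb E(\|W\|\mathbf 1_F)\le\tfrac12G+2\kappa\sqrt{2L\phi(x)}\,p.$$
Subtracting this from $G$ proves b).

For c), put $h=1-b/N$. Then
$$\nabla f^i_{\mathcal S}(x)-g=\frac1b\sum_j\Big(\mathbf 1_{\{j\in\mathcal S^i\}}-\frac bN\Big)(g_j-g).$$
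By the Cauchy–Schwarz inequality, this vector has norm at most $\sigma\sqrt{Nh/b}$. Using (16), $h\ge1/N$ and $bh\ge1/2$,
$$\frac{\|\nabla f^i_{\mathcal S}(x)\|}h\le\frac Gh+\frac{4NG}{\sqrt{bh}}\le(1+4\sqrt2)NG\le7NG.\qquad∎$$

We can now control the entire MB phase along each path. For $k<\tau$, let $G_k=\max_{i\in M^k}G^i(x_k)$. Define
$$\mu=\sqrt{2L}\,(6\delta_{\max}+2\nu)\,\kappa,\qquad\Gamma=\Big(\sqrt{\Delta+\delta_{\max}\bar t}+\mu\Lambda\Big)^2.$$

**Lemma 5.** *Under Assumptions 2 and 3, almost surely*
$$\phi(x_\tau)+\frac\nu2\sum_{k\in\mathcal A,\ k<\tau}G_k\le\Gamma.$$

*Proof.* For $k<\tau$, apply Lemmas 3 and 4 with $M=M^k$, $x=x_k$, $y=y_k$ and $s=\delta_k\bar t_k$. Denote the corresponding $U$ by $U_k$. Let $F$ be the set of values of $\mathcal D$ that violate (6). Then $P(F)=p_k$ and $\{Z>0\}\subseteq F$. For each $i\in M^k$,
$$\mathbb EZ\le\mathbb EZ_+-\nu\,\mathbb E\big(\|\nabla f^i_{\mathcal D}(x_k)\|\mathbf 1_{F^c}\big).$$
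Since $\phi(x_k)\le U_k^2$, the two lemmas give
$$\Psi_{M^k}(y_k)\le\Psi_{M^k}(x_k)+\delta_k\bar t_k-\frac\nu2G_k+\mu U_kp_k.\tag{17}$$
This inequality holds whichever value of $\mathcal D_k$ is then drawn.

Fix a path with $\tau<\infty$. Let $V$ be the largest $U_k$ over accepted $k<\tau$, with $V=0$ if there is none. Put $\Delta'=\Delta+\delta_{\max}\bar t$. Rejected iterations leave the point unchanged, and by (11) shrinking $M^k$ cannot increase the potential. Summing (17) over accepted iterations therefore shows that, for each accepted $k<\tau$,
$$\max\big\{\Psi_{M^k}(x_k)+\delta_k\bar t_k,\ \Psi_{M^k}(y_k)\big\}\le\Delta'+\mu V\Lambda.$$
Thus $V^2\le\Delta'+\mu\Lambda V$, which gives $V\le\sqrt{\Delta'}+\mu\Lambda$. Summing (17) over all accepted $k<\tau$ now bounds the left side of the claim by $\Delta'+\mu\Lambda V\le\Gamma$. ∎

**Remark 1.** Lemmas 2 and 5 give $\mathbb Ef_j^i(x_\tau)\le N\,\mathbb E\Gamma<\infty$. So for constant $D$, the full sample part of [1, Assumption 3] follows from the other assumptions of [1].

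Next we bound the radius from below. Set
$$c_1=\frac{1-\eta}{L+c_b},\qquad c_2=\min\Big\{\gamma_1c_1,\ \delta_{\max},\ \frac{\gamma_2-1}L\Big\},$$
$$\underline\delta=\gamma_1^{R+1}\min\Big\{\delta_0,\frac{c_1\theta}N\Big\},\qquad k_*=\Big\lceil\log_{\gamma_2}\frac{\delta_{\max}}{\underline\delta}\Big\rceil.$$

**Lemma 6.** *Under Assumptions 2 and 3:*

*a) iteration $k$ is successful if $\delta_k\le c_1\omega_{\mathcal N_k}(x_k)$;*

*b) $\delta_k\ge\underline\delta$ for $k\le\tau$;*

*c) $\delta_k\ge c_2\min\{1,\omega(x_k)\}$ for $k\ge\tau+k_*$.*

*Proof.* By (7), $e_k\le(L+c_b)\delta_k^2/2$, so a) follows from (8).

At an MB iteration where no size increases, $\omega_{\mathcal N_k}(x_k)\ge\theta/N$. By a), the radius then shrinks only if $\delta_k>c_1\theta/N$. There are at most $R$ other MB iterations, and each multiplies the radius by at least $\gamma_1$. This proves b).

For c), write $\bar\omega_k=\min\{1,\omega(x_k)\}$ and let $k\ge\tau$. The inequality $\delta_{k+1}\ge c_2\bar\omega_{k+1}$ holds if $\delta_{k+1}=\delta_{\max}$. By a), it also holds if iteration $k$ is unsuccessful. By b), one of these cases occurs among the first $k_*$ FS iterations. In every other case $\delta_{k+1}=\gamma_2\delta_k$. If $\delta_k\ge c_2\bar\omega_k$, then (3) gives
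$$c_2\bar\omega_{k+1}\le c_2\bar\omega_k+c_2L\delta_k\le\gamma_2\delta_k.$$
So the inequality persists once it holds. ∎

Define
$$T_\epsilon=\inf\{k:\omega(x_k)\le\epsilon\},\qquad A_\epsilon=|\{k\in\mathcal A:\omega(x_k)>\epsilon\}|.$$
The count $A_\epsilon$ covers the whole infinite run, including iterations after $T_\epsilon$. Below, $C$ denotes constants that depend only on $L,c_b,\delta_0,\delta_{\max},\gamma_1,\eta,\nu,t$ and $\bar t$.

**Theorem 3.** *Let Assumptions 2 and 3 hold, and put*
$$\Xi=1+\Delta+\Big(1+\frac N{D^2}\Big)\Lambda^2,\qquad R_\theta=R+\log\Big(2+\frac N\theta\Big).$$
*Almost surely, for all $\epsilon\in(0,1]$,*
$$\max\{T_\epsilon,A_\epsilon\}\le C\Big(\frac\Xi{\epsilon^2}+R_\theta\Big),\qquad\tau\le C\Big(\frac{N\,\Xi}\theta+R_\theta\Big).$$

*Proof.* We have $\Gamma\le C\Xi$ and $k_*\le CR_\theta$.

By Lemmas 4a) and 5, the MB phase contributes at most $2\Gamma/(\nu\epsilon)$ to $A_\epsilon$. By Lemma 6c) and $c_2\le1/c_b$, each iteration $k\ge\tau+k_*$ counted in $A_\epsilon$ contributes at least $\eta c_2\epsilon^2/2$ to the left side of (10). Therefore
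$$A_\epsilon\le\frac{2\Gamma}{\nu\epsilon}+k_*+\frac{2(\phi(x_\tau)+\delta_{\max}t)}{\eta c_2\epsilon^2}.\tag{18}$$
Since $\phi(x_\tau)\le\Gamma$, this is the bound on $A_\epsilon$.

If $S$ of the first $K$ iterations are successful, Step 4 gives $\delta_K\le\delta_0\gamma_2^{2S-K}$. At most $R$ successful iterations are rejected. Hence
$$K\le2\,|\mathcal A\cap[0,K)|+2R+\log_{\gamma_2}(\delta_0/\delta_K).\tag{19}$$
By Theorem 2, $T_\epsilon$ is finite. Lemma 6a) and b) give $\delta_{T_\epsilon}\ge\min\{\underline\delta,\gamma_1c_1\epsilon\}$. Taking $K=T_\epsilon$ in (19),
$$T_\epsilon\le2A_\epsilon+C\big(R_\theta+\log(1/\epsilon)\big),\tag{20}$$
which proves the bound on $T_\epsilon$.

Finally, consider an MB iteration where no size increases, and let $i\in M^k$. Step 2, (3) and Lemma 4c) give
$$\theta h_k^i\le\|\nabla f^i_{\mathcal N_k}(x_k)\|\le7Nh_k^iG_k.$$
So $G_k\ge\theta/(7N)$, and Lemma 5 yields
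$$|\mathcal A\cap[0,\tau)|\le R+\frac{14N\Gamma}{\nu\theta}.$$
Apply (19) with $K=\tau$ and use Lemma 6b). ∎

Combining Theorem 3 with Lemma 2 gives the main complexity result.

**Corollary 1.** *Under Assumptions 2 and 3, the bound (2) holds for $\mathbb ET_\epsilon$ and $\mathbb EA_\epsilon$, for every $\epsilon\in(0,1]$. For $\alpha\in(0,1)$, with probability at least $1-\alpha$, it holds for $T_\epsilon$ and $A_\epsilon$ themselves, simultaneously for all $\epsilon\in(0,1]$, with $R$ replaced by $R+\log(1/\alpha)$.*

For $N=10^4$ and $D=2$, as in the experiments of [1], the factor $1+N/D^2$ equals $2501$. It falls to $2$ for $D=100$, which is the size of the initial working sample there.

Inequality (18) also suggests a safeguard that costs one extra full function evaluation. It moves $N$, $R$ and $D$ out of the $\epsilon^{-2}$ term.

**Corollary 2.** *Let Assumptions 2 and 3 hold. Suppose that, on entering the FS phase, $x_\tau$ is replaced by $x_0$ whenever $\phi(x_0)<\phi(x_\tau)$. Then, for $\epsilon\in(0,1]$,*
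$$\mathbb ET_\epsilon\le C\left[\frac{1+\Delta}{\epsilon^2}+\frac{R^2(1+N/D^2)}\epsilon+\log\Big(2+\frac N\theta\Big)\right].$$

*Proof.* The MB phase is unchanged, and the FS analysis applies from any starting point. Use $\phi(x_\tau)\le\Delta$ in (18), and then (20) and Lemma 2. ∎

## 5 Lower bound

We now show that, without the safeguard, the leading term of (2) cannot be reduced. In the example, the working samples push the iterates up a hill that only one term of the sum can detect. The method must then descend a gentle slope, as in classical slow examples for deterministic methods [14].

**Theorem 4.** *Let $q\ge1$, $1\le D\le\sqrt N$ and $\Delta\ge10$. Suppose that all objectives follow a common schedule of sizes $b_0<\dots<b_R=N$, with $b_{\lfloor R/8\rfloor}\le N/4$. Suppose also that each new working list is a uniformly random subset of the required size. Take $\delta_0=\delta_{\max}=1$ and any admissible $\gamma_1,\eta,\nu,\{t_k\},\{\bar t_k\}$.*

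*Then there is $\epsilon_0>0$ with the following property. For all $\theta,\epsilon\in(0,\epsilon_0]$, there are a problem in $\mathbb R^2$ and a rule for $H_k^i$ that satisfy Assumptions 2 and 3 with $L=4$, $c_b=5$, $f_{\rm low}=0$ and $\max_{i,j}f_j^i(x_0)\le\Delta$, and for which ASMOP with exact model minimization satisfies*
$$P\left(T_\epsilon\ge c_0\,\frac{\Delta+NR^2/D^2}{\epsilon^2}\right)\ge\frac18.$$
*Here $c_0>0$ is an absolute constant.*

The schedule used in the main experiments of [1] meets the hypothesis, since $R=50$ and $b_6=0.13N$.

*Proof.* **Reduction to one variable.** Write $x=(u,v)$ and take $x_0=0$. The terms $f_j^1$ will depend only on $u$, be at least $4$, and have $4$-Lipschitz derivatives. For $i\ge2$, put
$$f_j^i(u,v)=\tfrac12(a-v)^2,\qquad H_k^i=0,$$
with $a\in(0,1]$ chosen below. We take $H_k^1\in\{0,4I\}$ and $\epsilon_0=a/2$.

Consider a point with $v=0$ and a sample $\mathcal S$, and let $g$ be the derivative of $f^1_{\mathcal S}$ there. By Lemma 1, the first model is at least $4+g^2/8-|g|\ge2$ on the unit ball. The other models are at most $3/2$ there. Hence the exact steps below minimize the first model and keep $v=0$. At all iterates and trial points, $\phi_{\mathcal S}=f^1_{\mathcal S}$. The direction $(-\operatorname{sign}g,1)/\sqrt2$ shows that
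$$\omega_{\mathcal S}\ge\min\{|g|,a\}/\sqrt2.\tag{21}$$

We describe derivatives by their nodes. They are linear between consecutive nodes and constant outside the extreme ones.

**Case 1: $NR^2/D^2\le\max\{\Delta,10^8\}$.** Take $a=1$, $H_k^1=4I$ and $\Pi=(\Delta-5)/(2\epsilon)$. Let all $f_j^1$ equal the function with minimum value $4$ whose derivative has nodes $(\Pi,-2\epsilon)$ and $(\Pi+1,0)$. Its value at $0$ is at most $\Delta$. Each step has length at most $\epsilon/2$, and (21) gives $\omega>\epsilon$ while $u\le\Pi$. Therefore
$$T_\epsilon\ge\frac{2\Pi}\epsilon\ge\frac\Delta{2\epsilon^2},$$
which suffices in this case.

**Case 2: $NR^2/D^2>\max\{\Delta,10^8\}$.** Since $R<N$, we have $N>144$, and so $D\le N/12$. Put
$$\ell=\Big\lfloor\frac{NR}{5000D}\Big\rfloor\ge\frac{NR}{10^4D}\ge1,\qquad K=72\ell,$$
$$a=\min\Big\{\frac1N,\ \frac1K,\ \min_{k<K}\frac{\bar t_k}{1+\nu}\Big\},\qquad u^*=2\ell+1,\qquad\Pi=\frac{\ell^2}{2N\epsilon}.$$
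Note that $2N\epsilon\le1$.

For $j\ge2$, let $f_j^1=\psi$, where $\psi(u^*)=4$ and $\psi'$ has nodes $(u^*-\frac12,-a)$ and $(u^*,0)$. Let $f_1^1=w$, where $w(-3)=4$ and $w'$ has nodes
$$(-3,0),\quad(\ell,\ell+3),\quad(2\ell,3),\quad(u^*,-2N\epsilon),\quad(u^*+\Pi,-2N\epsilon),\quad(u^*+\Pi+1,0).$$
Both derivatives are $4$-Lipschitz, with $\psi(0)\le5$ and $w(0)=8.5$. The function $w$ rises by more than $\ell^2+6\ell$ on $[0,u^*]$ and afterwards falls by at most $\ell^2+\frac12$. So $\psi,w\ge4$. Take $H_k^1=0$ if $u_k<u^*$, and $H_k^1=4I$ otherwise.

On $Q=\{0,1,\dots,2\ell\}$ we have $(f^1)'\ge2/N$. On $[u^*,u^*+\Pi]$ we have $(f^1)'=-2\epsilon$. By (21), $\omega>\epsilon$ on both sets.

*The climb.* Let $k<K$, $u_k\in Q$ and $\delta_k=1$. Let $b$ be the current sample size and $g$ the derivative of $f^1_{\mathcal N_k}$ at $u_k$.

- If $1\notin\mathcal N_k^1$, then $g=-a$ and the step is $+1$. The sampled function decreases by at least $3a/4$.
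- If $1\in\mathcal N_k^1$, then $g\ge2/b\ge a$ and the step is $-1$. The decrease is at least $g-1/(2b)\ge3g/4$.

In both cases the iteration is successful, since $\eta<3/4$. Thus $\delta_{k+1}=1$, and a fresh working sample is drawn. By (21), $\omega_{\mathcal N_k}(x_k)\ge a/\sqrt2>\theta$, so the threshold test causes no increase. If $1\notin\mathcal D_k^1$, then (6) holds, because $(1+\nu)a\le\bar t_k$.

While $b\le N/4$, the index $1$ occurs in $\mathcal N_k^1$ or $\mathcal D_k^1$ with probability at most $1/4+D/N\le1/3$, given the earlier iterations. If it occurs in neither, $u_{k+1}=u_k+1$. In any case, $u_{k+1}-u_k\in\{-1,0,1\}$. We can therefore couple the run with independent signs $\xi_k$, where $P(\xi_k=1)=2/3$, so that $u_{k+1}-u_k\ge\xi_k$ as long as $k<K$, $u_k\in Q$ and $b\le N/4$.

Consider three events.

- The walk with increments $\xi_k$, started at $0$, never becomes negative. This has probability $1/2$.
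- The walk reaches $u^*$ within $K$ steps. Its mean hitting time is $3u^*\le9\ell$, so this fails with probability at most $1/8$.
- The index $1$ occurs in $\mathcal D_k^1$ for at most $R/8$ values of $k<\min\{K,\tau\}$. The expected count is at most $KD/N\le R/64$, so this fails with probability at most $1/8$.

All three hold with probability at least $1/4$. On their intersection, induction on $k$ shows that $b\le N/4$ and that $u_k$ dominates the walk until $u_k=u^*$. So, with probability at least $1/4$, the iterates reach $u^*$ at some time $k_0\le K$, having visited only points of $Q$ before.

*The descent.* Condition on any such history up to the arrival at $u^*$. From then on, every sampled derivative $g$ lies in $[-1,0]$, and the step is $-g/4\ge0$. The model majorizes the sampled function, so every iteration is successful. Each working sample is thus fresh or full. The conditional mean of each trial step is $-(f^1)'(u_k)/4\le\epsilon/2$.

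Let $J=\lfloor\Pi/\epsilon\rfloor$. Then the conditional mean of $u_{k_0+J}-u^*$ is at most $\Pi/2$. By Markov's inequality, $u_{k_0+J}\le u^*+\Pi$ with conditional probability at least $1/2$. Altogether, with probability at least $1/8$,
$$T_\epsilon\ge J+1>\frac{\ell^2}{2N\epsilon^2}\ge\frac{NR^2}{2\cdot10^8\,D^2\epsilon^2}.$$
Since $NR^2/D^2>\Delta$, this completes the proof. ∎

**Remark 2.** For $D\le\sqrt N$, Theorem 4 matches (2) as $\epsilon\to0$, both for small fixed $\theta$ and for $\theta=\epsilon$. Case 1 of the proof works for every $D$, so the bounds also match for $D>\sqrt N$ when $R$ is bounded. The number $\epsilon_0$ depends on $N$, $R$, $D$, $\nu$ and $\{\bar t_k\}$. We do not claim tightness when $\theta$ stays fixed as $N\to\infty$, or when $D/\sqrt N$ and $R$ are both unbounded.

## 6 Conclusion

ASMOP reaches the full sample almost surely and drives the marginal function to zero along the whole sequence, under weaker assumptions than were previously needed for a subsequence. Its expected complexity has leading term $(\Delta+R^2+NR^2/D^2)\epsilon^{-2}$ for any number of objectives, and this term is attained when $D\le\sqrt N$. The dependence on $N$ comes from harmful steps that a small additional sample fails to detect. It can be removed from the leading term either by taking $D$ of order $\sqrt N$, or by one comparison with the starting point when the full sample is reached.
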